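# Shortest path with uniform acceleration bounds: a √2 threshold for all-pairs extended graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bounded Acceleration Shortest Path Problem (BASP) can be approximated by running Dijkstra's algorithm on an extended graph, built once for all origin–destination pairs. We study how small this graph can be. We allow arbitrary auxiliary states and shortcuts, provided that each path between terminals describes a route and costs at least its traveling time. For networks with $m$ arcs, uniform acceleration bounds and polynomially bounded data, we find a sharp threshold. Every fixed approximation factor above $\sqrt2$ is attained with $O(m\log m)$ arcs. Every fixed factor below $\sqrt2$ requires more than $m^{1+c}$ arcs in the worst case, where $c>0$ is a small absolute constant. If the states are actual speeds joined by feasible motions, as in the discretization of Ardizzoni, Consolini, Laurini and Locatelli, then $m^{1+c}$ arcs do not even guarantee the factor $m^c$. We also give bounds for non-uniform accelerations. No complexity assumption is used.

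**Keywords** Shortest path · Speed planning · Discretization · Lower bounds

## 1 Introduction

Many variants of the Shortest Path Problem (SPP) are solved by reduction to SPP itself. Each node is replaced by several states, which record what matters about the past, and Dijkstra's algorithm is applied to the resulting graph. In kinodynamic planning, a state includes a discretized velocity [9]. With history-dependent costs, it lists the last nodes visited [8]. Lattice planners join states by precomputed motions, and Botros and Smith [5] prove that finding a smallest set of motions with a given approximation factor is NP-hard. In all these methods, memory and running time depend on the size of the extended graph.

The Bounded Acceleration SPP (BASP) was introduced by Ardizzoni, Consolini, Laurini and Locatelli [2, 3] for routing warehouse vehicles. It asks for the fastest rest-to-rest motion between two nodes of a graph whose $m$ arcs have speed and acceleration limits. In [2], they prove that BASP is NP-hard and obtain a $(1+\epsilon)$-approximation by discretizing the squared speed. Their bound on the size of the extended graph is $m\epsilon^{-2}$ times a factor polynomial in the data. They sharpen the error estimate when all arcs share the same acceleration bounds. In their experiments, each extended graph is stored and reused for many origin–destination pairs.

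One may hope to make the polynomial overhead logarithmic, for instance by using geometric grids, a different set of speeds at each node, or shortcuts. We show that no such refinement works in the worst case. Our results concern a single graph that serves all pairs, whose paths describe routes and never underestimate their traveling times (Definition 2.1). Its worst approximation factor is called its *stretch*. Throughout the paper, $c=10^{-7}$. For polynomially bounded data, we prove the following.

- With uniform acceleration bounds, any fixed stretch above $\sqrt2$ is attained with $O(m\log m)$ arcs. Any fixed stretch below $\sqrt2$ requires more than $m^{1+c}$ arcs on some instances.
- If the acceleration bounds vary by at most a fixed factor $\kappa$, the same two statements hold with $\sqrt{1+\kappa}$ and $1+\kappa/(1+\sqrt{2\kappa})$, respectively. If $\kappa$ is unrestricted, $m^{1+c}$ arcs do not guarantee stretch $m^c$.
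- If the states are actual speeds joined by feasible motions, as in [2], then $m^{1+c}$ arcs do not guarantee stretch $m^c$, even with uniform bounds.

To our knowledge, no superlinear lower bound was known for constant-stretch extended graphs of BASP. The exponent $c$ has not been optimized.

The closest lower bounds concern shortcut sets in directed graphs. We use the layered graphs with unique paths and the alternation product of Hesse [11], also found by Abboud and Bodwin [1]; see the account of Huang and Pettie [12]. These graphs limit the use of shortcuts, but do not by themselves force many states. For that purpose we construct a random set that admits no long monotone matching in a given sparse matrix. The construction iterates the random window of Drucker [10], as presented by Qiao and Valiant [13]. Random sets spread over many scales also appear in lower bounds for monotone hashing [4]. Our union bound over independent gadgets is in the spirit of Chuzhoy and Khanna [6].

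Section 2 defines the model. Section 3 gives the upper bound, and Sect. 4 gives the lower bounds. The main probabilistic lemma is proved in Appendix A.

## 2 Problem description and motivation

Let $G=(V,A)$ be a directed graph with $m$ arcs and no isolated nodes. Each arc $e$ has

- a length $\ell_e>0$;
- a speed limit $v_e^{\max}>0$;
- acceleration bounds $a_e^{\min}<0<a_e^{\max}$.

The instance has *range* $U\ge2$ if the absolute values of all these numbers lie in $[1/U,U]$. Its *acceleration ratio* is

$$\kappa=\max_{e,e'\in A}\max\left\{\frac{a_e^{\max}}{a_{e'}^{\max}},\frac{a_e^{\min}}{a_{e'}^{\min}}\right\}.$$

The bounds are *uniform* if $\kappa=1$.

Paths may repeat nodes. Along a path, let $v(s)\ge0$ be the speed at distance $s$ from the start, and let $w=v^2$. The profile is *feasible* if $w$ is continuous and piecewise continuously differentiable, and if on each arc $e$

$$v\le v_e^{\max},\qquad 2a_e^{\min}\le w'\le 2a_e^{\max}.$$

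Its traveling time is $\int ds/v(s)$. Let $T(R)$ be the minimum time along a path $R$ with zero initial and final speed. The optimal profile is the minimum of a forward profile of maximum acceleration and a backward profile of maximum deceleration, both capped by the speed limits [2, Sect. 3], [7]. Its square is piecewise linear. BASP asks for $T^*(o,d)$, the minimum of $T(R)$ over paths from $o$ to $d$.

**Definition 2.1** An *extended graph* is a finite directed graph $H$ with nonnegative arc costs and the following structure.

1. Each node of $H$ lies over a node of $G$. Over each $i\in V$ there are terminals $i^+$ and $i^-$, which may coincide.
2. An arc from a node over $i$ to a node over $j$ *carries* a path of $G$ from $i$ to $j$. This path may be empty if $i=j$.
3. Every path of $H$ from a terminal $o^+$ to a terminal $d^-$ costs at least $T(R)$, where $R$ is the concatenation of the paths that its arcs carry.

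The *size* of $H$ is its number of arcs. It has *stretch* at most $\rho$ if $\operatorname{dist}_H(o^+,d^-)\le\rho\,T^*(o,d)$ whenever $d\ne o$ is reachable from $o$.

Thus, a shortest path in $H$ gives a route together with a guaranteed traveling time. The states may have any meaning, and we place no limit on the time spent constructing $H$.

**Definition 2.2** A *speed graph* is an extended graph in which each node $u$ has a squared speed $w(u)$, equal to zero at terminals. The cost of each arc $(u,u')$ is the time of a feasible profile from $w(u)$ to $w(u')$ along the carried path. If this path is empty, then $w(u)=w(u')$.

The graphs in Sects. 4.2 and 5 of [2] are speed graphs. The definition also allows node-dependent speeds and motions along several arcs.

**Remark 2.1** It is essential that $H$ serves all pairs, since for one known pair a single arc carrying an optimal route suffices. Our lower bounds do not apply to algorithms that create new states for each query.

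## 3 Extended graphs of near-linear size

We first build an extended graph whose states are nominal speeds. The vehicle tries to reach the current nominal speed, and the time that it loses in doing so is paid in advance. Set

$$a^+=\min_e a_e^{\max},\qquad a^-=\min_e|a_e^{\min}|,\qquad \gamma=\frac1{2a^+}+\frac1{2a^-},\qquad \bar v=\max_e v_e^{\max}.$$

Given $\delta\in(0,1/2]$, define

$$x_{-1}=0,\qquad x_0=\min\left\{\min_e v_e^{\max},\ \frac{\delta\min_e\ell_e}{\gamma\bar v}\right\},\qquad x_k=(1+\delta)^kx_0\quad(1\le k\le\bar k),$$

where $\bar k$ is the least positive integer with $x_{\bar k}\ge\bar v$. The graph $H_\delta$ has nodes $(i,k)$ for $i\in V$ and $-1\le k\le\bar k$. Its terminals are $i^+=i^-=(i,-1)$. For each $k\ge0$, it has the following arcs:

- an arc from $(i,k)$ to $(j,k)$ of cost $\ell_e/x_k$, carrying $e$, for each $e=(i,j)$ with $x_k\le v_e^{\max}$;
- an arc from $(i,k-1)$ to $(i,k)$ of cost $\gamma(x_k-x_{k-1})$, and a reverse arc of cost zero, both carrying the empty path.

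Fix a nonempty path $R$ and admissible nominal speeds $g_1,g_2,\dots$ on its arcs. Regard $g$ also as a step function of $s$, and set $g_0=0$. Write $z_+=\max\{z,0\}$. The cheapest path between terminals that carries $R$ with these nominal speeds costs

$$C(g)=\int\frac{ds}{g(s)}+\gamma\operatorname{Up}(g),\qquad \operatorname{Up}(g)=\sum_{i\ge1}(g_i-g_{i-1})_+ .$$

The next lemma shows that $H_\delta$ is an extended graph.

**Lemma 3.1** *For every admissible $g$, we have $T(R)\le C(g)$.*

*Proof* Let $F$ and $B$ be the forward and backward speed profiles for the speed limit $g$, acceleration $a^+$ and deceleration $a^-$. Then $\min\{F,B\}$ is a feasible rest-to-rest profile for the original data. Since $F,B\le g$,

$$\frac1{\min\{F,B\}}\le\frac1g+\Big(\frac1F-\frac1g\Big)+\Big(\frac1B-\frac1g\Big).\tag{1}$$

Let $\Phi=(g-F)^2/(2a^+g)$. Inside an arc, either $F=g$ or $FF'=a^+$. In both cases $-\Phi'=1/F-1/g$.

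Initially $\Phi=g_1/(2a^+)$. At a node, $F$ is replaced by its minimum with the new value of $g$. For fixed $F$, the function $g\mapsto(g-F)_+^2/(2a^+g)$ has derivative in $[0,1/(2a^+)]$. Hence $\Phi$ increases at that node by at most $(g_i-g_{i-1})_+/(2a^+)$. Since $\Phi\ge0$, we get

$$\int\Big(\frac1F-\frac1g\Big)ds\le\frac{\operatorname{Up}(g)}{2a^+}.$$

Reversing the path does not change $\operatorname{Up}(g)$, so the same bound holds for $B$ with $a^-$. Integrating (1) proves the claim. □

**Lemma 3.2** *For every nonempty path $R$, some admissible $g$ satisfies $C(g)\le(1+2\delta)\sqrt{1+\kappa}\;T(R)$.*

*Proof* Let $v$ be the optimal profile and let $\rho=\sqrt{1+\kappa}$. For $1\le k\le\bar k$, consider the connected components of $\{s:v(s)>x_k\}$ on which $v$ somewhere exceeds $\rho x_k$. Let $O_k$ be their union and $n_k$ their number. Then $O_{k+1}\subseteq O_k$.

Give each arc of $R$ the speed $x_k$, where $k$ is the largest index such that the arc meets $O_k$. Use $x_0$ if there is no such index. This choice is admissible. The arcs with $g\ge x_k$ form at most $n_k$ consecutive runs. With $\beta_k=1/x_{k-1}-1/x_k$, we have $x_k-x_{k-1}\le\beta_kx_k^2$. Therefore,

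$$\operatorname{Up}(g)\le x_0+\sum_{k=1}^{\bar k}\beta_kx_k^2n_k,\qquad
\frac1{g(s)}\le\frac1{x_{\bar k}}+\sum_{k=1}^{\bar k}\beta_k\mathbf 1[s\notin O_k].$$

In each component of $O_k$, the speed rises from $x_k$ to $\rho x_k$ and later falls from $\rho x_k$ to $x_k$. The part of the component where $v\le\rho x_k$ thus has length at least

$$(\rho^2-1)x_k^2\Big(\frac1{2\kappa a^+}+\frac1{2\kappa a^-}\Big)=\gamma x_k^2.$$

Moreover, $v\le\rho x_k$ outside $O_k$. It follows that

$$\int\mathbf 1[s\notin O_k]\,ds+\gamma x_k^2n_k\le\int\mathbf 1[v(s)\le\rho x_k]\,ds,$$

and hence

$$C(g)\le\gamma x_0+\int\Big(\frac1{x_{\bar k}}+\sum_{k=1}^{\bar k}\beta_k\mathbf 1[v(s)\le\rho x_k]\Big)ds.$$

If $k\ge1$ is the least index with $v(s)\le\rho x_k$, the integrand equals $1/x_{k-1}$, which is at most $(1+\delta)\rho/v(s)$. Finally, $\gamma x_0\le\delta\min_e\ell_e/\bar v\le\delta T(R)$. □

**Theorem 3.1** *Let $\epsilon\in(0,1]$. Every instance with range $U$ and acceleration ratio $\kappa$ has an extended graph of stretch at most $(1+\epsilon)\sqrt{1+\kappa}$ and size*

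$$O\Big(\frac m\epsilon\log\frac U\epsilon\Big).$$

*Proof* Take $\delta=\epsilon/2$ and apply Lemmas 3.1 and 3.2. The size is $O(m\bar k)$, and $\bar v/x_0\le U^4/\delta$. □

## 4 Lower bounds

We begin with the idea for unit acceleration bounds. Consider a route on which the speed limit rises from 0 to 1 as fast as the vehicle can accelerate. It continues with an unrestricted arc of length 1, and ends with a symmetric descending ramp. The ramps take time 2. The central arc, entered and left at speed 1, takes time $2\sqrt2-2$. The total is $2\sqrt2$.

Without the ramps, the central arc would take time 2. An extended graph can charge less for this arc only if it keeps track of how much of the ramps the route contains. We cut the ramps into small pieces and scatter them so that no small graph can count them on all routes. On some route, the graph must then charge almost $2+2=4$, which is $\sqrt2$ times the optimum.

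Throughout this section, $h$ is a large integer and

$$\eta=2^{-h},\qquad K=\eta^{-4},\qquad M=\eta^{-960},\qquad L=M^{64}.$$

We write $[L]=\{1,\dots,L\}$.

### 4.1 Random patterns without long chains

Let $X$ be a finite set of integer pairs and $S$ a set of integers. A *chain of $X$ on $S$* is a sequence of points $(t,y)\in X$, with $t\in S$, along which both coordinates strictly increase. Let $Z(X,S)$ be the maximum length of such a chain.

**Lemma 4.1** *There is a probability distribution on the $M$-element subsets $S$ of $[L]$ such that, for every $X\subseteq[L]\times\{0,\dots,M-1\}$,*

$$\mathbb E\,Z(X,S)^2\le\eta^8M^2\,\frac{|X|}{L}.$$

We prove Lemma 4.1 in Appendix A. Here we place copies of $S$ along the paths of an auxiliary graph. Set

$$\Lambda=2L+1,\qquad D=16M(L+1),\qquad W=\Lambda D^2.$$

The graph $G_0$ has layers $0,\dots,\Lambda$, each a copy of $(\mathbb Z/W\mathbb Z)^2$. For each $\alpha\in[D]$, an arc joins a point $x$ of one layer to the point $x+(\alpha,\alpha^2)$ of the next. A *line* is a path from layer 0 to layer $\Lambda$ that uses a constant value of $\alpha$. We denote its nodes by $P_0,\dots,P_\Lambda$.

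There are $\nu=(2L+2)W^2$ nodes and $N=W^2D=8M\nu$ lines. Each arc lies on one line, and each node lies on $D$ lines.

A line is the only path between its endpoints. Indeed, a path with steps $\alpha_t$ and the same endpoints satisfies $\sum_t\alpha_t\equiv\Lambda\alpha$ and $\sum_t\alpha_t^2\equiv\Lambda\alpha^2$ modulo $W$. All four numbers lie in $[1,W]$, so both congruences are equalities. Hence $\sum_t(\alpha_t-\alpha)^2=0$.

For each line $P$, we will choose an $M$-element set $S_P\subseteq[L]$. The $t$-th arc of $P$ is *marked* if $t$ belongs to

$$\hat S_P=S_P\cup(L+1+S_P).$$

A *list assignment* gives a set $X(x)\subseteq\{0,\dots,M-1\}$ to each node $x$ of $G_0$. For a line $P$, it defines

$$X_P=\{(t,y):t\in[\Lambda],\ y\in X(P_{t-1})\}.$$

**Lemma 4.2** *The sets $S_P$ can be chosen so that, for every list assignment with $\sum_x|X(x)|\le2K\nu$, at least $N/8$ lines satisfy*

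$$Z(X_P,\hat S_P)\le16\eta^2M.\tag{2}$$

*Proof* Draw the sets $S_P$ independently from the distribution of Lemma 4.1, and fix a list assignment. Applying that lemma to the two halves of $P$ gives

$$\mathbb E\,Z(X_P,\hat S_P)^2\le2\eta^8M^2|X_P|/L.$$

Call $P$ *good* if $Z(X_P,\hat S_P)^2\le4\eta^8M^2|X_P|/L$. By Markov's inequality, each line is good with probability at least $1/2$, independently of the others. By Hoeffding's inequality, fewer than $N/4$ lines are good with probability at most $e^{-N/8}=e^{-M\nu}$. There are only $2^{M\nu}$ list assignments. Hence some choice of the sets $S_P$ gives at least $N/4$ good lines for every assignment.

If $\sum_x|X(x)|\le2K\nu$, then $\sum_P|X_P|\le2K\nu D\le8KLN$. At most $N/8$ lines therefore have $|X_P|>64KL$. Every other good line satisfies (2), since $256K\eta^8=(16\eta^2)^2$. □

From now on, the sets $S_P$ are fixed as in Lemma 4.2.

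### 4.2 The instances

Let $G$ be the alternation product of $G_0$ with itself. Its nodes are the pairs $(x,y)$ of nodes of $G_0$ such that $y$ is in the same layer as $x$ or in the next one. Its arcs are of two types.

- *Type I.* If $x$ and $y$ are in the same layer, each arc $y\to y'$ gives an arc $(x,y)\to(x,y')$.
- *Type II.* If $y$ is one layer ahead of $x$, each arc $x\to x'$ gives an arc $(x,y)\to(x',y)$.

A *source* has both coordinates in layer 0, and a *sink* has both in layer $\Lambda$. Two lines $P,Q$ define the *critical path*

$$P\otimes Q:\quad(P_0,Q_0)\to(P_0,Q_1)\to(P_1,Q_1)\to\cdots\to(P_\Lambda,Q_\Lambda).$$

It is the only path between its endpoints, because the same is true of $P$ and $Q$. Any of its type I arcs determines $Q$, and any of its type II arcs determines $P$. Consequently, a path with at least two arcs is contained in at most one critical path.

The number of arcs is $m=2\Lambda W^2N=2\Lambda^5D^9$. Thus $m\le2\nu N$ and $m\le L^{15}=\eta^{-921600}$, which give

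$$m^c\le\eta^{-1/10},\qquad m^{1+c}\le K\nu N.\tag{3}$$

Given $\kappa\ge1$ and $\sigma\in(0,1]$, we define the instance $G(\kappa,\sigma)$. Give the $2M$ marked arcs of each line the ranks $1,2,\dots,M,M,\dots,2,1$, in this order. A type II arc is a *ramp arc of rank $i$* if it comes from a marked arc of rank $i$. It is *central* if it comes from an arc between layers $L$ and $L+1$. All other arcs of $G$ are *short*. The data are as follows.

| Arc | Length | Speed limit | Acceleration bounds |
|---|---|---|---|
| Ramp, rank $i$ | $i/(\kappa M^2)$ | $i/M$ | $\pm\kappa$ |
| Central | $\sigma^2$ | $2$ | $\pm1$ |
| Short | $1/(2\Lambda M^2)$ | $2$ | $\pm1$ |

The acceleration ratio is $\kappa$. Every source–sink path has one central arc, and its short arcs have total length at most $M^{-2}$. Let $r(R)$ be the number of ramp arcs of a path $R$. For an arc or a path of an extended graph, $r$ counts the ramp arcs that it carries. A critical path has $r=2M$.

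**Lemma 4.3** *Every source–sink path $R$ satisfies*

$$T(R)\ge\frac{r(R)}{\kappa M},\qquad T(R)\ge2\sigma-2\eta-\frac{r(R)}{\eta M}.\tag{4}$$

*Every critical path satisfies*

$$T(P\otimes Q)\le\frac2\kappa+2\big(\sqrt{1+\sigma^2}-1\big)+\eta.\tag{5}$$

*Proof* A ramp arc takes time at least $\ell_e/v_e^{\max}=1/(\kappa M)$. This gives the first bound in (4).

The squared speed changes by at most $2/M$ on a ramp arc, and by at most $2/M^2$ on all short arcs together. The speeds $v_1,v_2$ at the ends of the central arc thus satisfy $v_1^2+v_2^2\le2r(R)/M+2/M^2$. Hence

$$v_1+v_2\le\eta+\frac{v_1^2+v_2^2}{2\eta}\le2\eta+\frac{r(R)}{\eta M}.$$

Extend the motion on the central arc to a rest-to-rest motion, by unit acceleration for time $v_1$ before it and unit braking for time $v_2$ after it. The extended motion covers a distance of at least $\sigma^2$, so it lasts at least $2\sigma$. The central arc therefore takes at least $2\sigma-v_1-v_2$, which proves the second bound in (4).

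For (5), we describe a feasible profile. On the ascending ramp arc of rank $i$, accelerate at rate $\kappa$ from $(i-1)/M$ to $i/M$, and then keep this speed. This takes time $(1+\frac1{2i})/(\kappa M)$. Use the reversed motion on the descending arc of the same rank. On the central arc, accelerate from 1 to $\sqrt{1+\sigma^2}$ and brake back to 1.

On the short arcs between the first and last ramp arcs, keep the speed constant. It is at least $1/M$, so these arcs take total time at most $1/M$. Traverse the initial and final runs of short arcs from rest to rest, in time at most $2/M$ each. The total exceeds the first two terms of (5) by at most $(6+\ln M)/M\le\eta$. □

### 4.3 Small extended graphs cannot count ramp arcs

Consider a quantity $\theta$ stored in the nodes of an extended graph, which may increase by $\lambda/M$ for free at each ramp arc. An exact counter would reach $\lambda$ for free on every critical path. The next lemma shows that, in a small graph, almost none of this increase is free on some critical path.

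**Lemma 4.4** *Let $H$ be an extended graph of $G(\kappa,\sigma)$ of size at most $m^{1+c}$, and let $\lambda>0$. Let $\theta$ be a real function on its nodes, with $\theta(o^+)=0$ for all sources $o$. Define the excess of an arc $f=(u,u')$ as*

$$\operatorname{ex}(f)=\Big(\theta(u')-\theta(u)-\frac{\lambda\,r(f)}M\Big)_+.$$

*Then there is a critical path, with endpoints $o,d$, such that every path $\Pi$ of $H$ from $o^+$ to $d^-$ has the following properties:*

*(i) each arc of $\Pi$ carries at most one arc of $G$;*

*(ii) for each node $u$ of $\Pi$,*

$$\sum_{f\in\Pi}\operatorname{ex}(f)\ge\min\{\theta(u),\lambda\}-32\eta^2\lambda.$$

*Proof* We first choose the critical path. Call an arc of $H$ *long* if it carries at least two arcs. Charge an arc $f$ of $H$ to a line $Q$ in either of two cases:

- $f$ carries a single arc, which is of type I and comes from an arc of $Q$;
- $f$ is long and carries a subpath of $P\otimes Q$ for some $P$.

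Each arc is charged to at most one line. By (3), some line $Q$ receives at most $K\nu$ charges. Fix this line.

We now define a list assignment. Suppose that an arc charged to $Q$ carries the single arc $(x,y)\to(x,y')$ and has head $u'$. Put $\lfloor M\theta(u')/\lambda\rfloor$ and the following integer in $X(x)$, discarding values outside $\{0,\dots,M-1\}$. The lists have total size at most $2K\nu$. By Lemma 4.2, at least $N/8=M\nu>K\nu$ lines $P$ satisfy (2).

Each long arc charged to $Q$ determines one line $P$. We can therefore choose $P$ satisfying (2) such that no long arc carries a subpath of $P\otimes Q$. Let $o,d$ be the endpoints of $P\otimes Q$. Every path $\Pi$ from $o^+$ to $d^-$ carries $P\otimes Q$, so (i) holds.

To prove (ii), we may assume $\theta(u)>0$. Let $u_0=o^+$. For $t\ge1$, let $u_t$ be the head of the arc of $\Pi$ that carries

$$(P_{t-1},Q_{t-1})\to(P_{t-1},Q_t).$$

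Stop $\Pi$ at $u$, and cut it at the nodes $u_t$ reached so far. Piece $t$ starts at $u_t$. It carries at most one ramp arc, and it can carry one only if $t\in\hat S_P$.

For a level $z$ with $0\le z<\min\{\theta(u),\lambda\}$, let $t(z)$ be the first piece whose last node has $\theta>z$. Then $t(z)$ is nondecreasing in $z$, and $\theta(u_{t(z)})\le z$. Call $z$ *free* if piece $t(z)$ carries a ramp arc and

$$z<\theta(u_{t(z)})+\lambda/M.$$

The non-free levels with $t(z)=t$ have measure at most the total excess of piece $t$. It remains to show that the free levels have measure at most $32\eta^2\lambda$.

Divide $[0,\lambda)$ into $M$ cells of length $\lambda/M$. Choose one free level in each cell that contains one, and list these levels in increasing order. For each of them, the point $(t(z),\lfloor Mz/\lambda\rfloor)$ belongs to $X_P$, and $t(z)\in\hat S_P$. The second coordinates strictly increase. The first coordinates are nondecreasing and take each value at most twice. The first, third, fifth and subsequent odd-numbered points thus form a chain.

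By (2), at most $32\eta^2M$ cells contain free levels. Their total length is at most $32\eta^2\lambda$. □

### 4.4 General extended graphs

The nodes of a general extended graph have no stated meaning. However, the two inequalities in (4) allow us to extract a counter from its costs.

**Proposition 4.1** *If $H$ is an extended graph of $G(\kappa,\sigma)$ of size at most $m^{1+c}$, then the endpoints $o,d$ of some critical path satisfy*

$$\operatorname{dist}_H(o^+,d^-)\ge\frac2\kappa+2\sigma-66\eta.$$

*Proof* For a node $u$ reachable from the terminal $o^+$ of some source, define

$$\psi(u)=\inf_\Pi\Big(\operatorname{cost}(\Pi)-\frac{r(\Pi)}{\kappa M}\Big),\qquad
\varphi(u)=\inf_\Pi\Big(\operatorname{cost}(\Pi)+\frac{r(\Pi)}{\eta M}\Big).$$

Both infima range over all paths from such terminals to $u$. They are finite, since costs are nonnegative and $r(\Pi)\le\Lambda$. Sources have no incoming arcs in $G$, so both functions vanish at $o^+$ for every source $o$. By Definition 2.1 and (4), every reachable terminal $d^-$ of a sink satisfies

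$$\psi(d^-)\ge0,\qquad\varphi(d^-)\ge2\sigma-2\eta.\tag{6}$$

Apply Lemma 4.4 with $\lambda=1/\kappa+1/\eta$ and $\theta=\varphi-\psi$, setting $\theta=0$ at unreachable nodes. Note that $2\sigma\le\lambda\le2/\eta$. For an arc $f=(u,u')$ with $u$ reachable, the definitions give

$$\operatorname{cost}(f)\ge\psi(u')-\psi(u)+\frac{r(f)}{\kappa M},\qquad
\operatorname{cost}(f)\ge\varphi(u')-\varphi(u)-\frac{r(f)}{\eta M}.$$

Taking the larger right-hand side, we obtain

$$\operatorname{cost}(f)\ge\psi(u')-\psi(u)+\frac{r(f)}{\kappa M}+\operatorname{ex}(f).$$

Let $o,d$ be the pair given by Lemma 4.4. Sum this inequality along any path $\Pi$ from $o^+$ to $d^-$. Since $r(\Pi)=2M$,

$$\operatorname{cost}(\Pi)\ge\frac2\kappa+\psi(d^-)+\min\{\theta(d^-),\lambda\}-64\eta.$$

By (6),

$$\psi(d^-)+\min\{\theta(d^-),\lambda\}\ge\min\{\varphi(d^-),\lambda\}\ge2\sigma-2\eta.$$

This proves the bound. If no path $\Pi$ exists, the distance is infinite. □

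**Theorem 4.1** *Let $c=10^{-7}$.*

*(i) Fix $\kappa\ge1$ and $\rho<1+\kappa/(1+\sqrt{2\kappa})$. For infinitely many $m$, there is an acyclic instance with $m$ arcs, range $m$ and acceleration ratio $\kappa$, on which every extended graph of stretch at most $\rho$ has more than $m^{1+c}$ arcs.*

*(ii) For infinitely many $m$, there is an acyclic instance with $m$ arcs and range $m$, whose acceleration ratio grows with $m$, on which every extended graph of stretch at most $m^c$ has more than $m^{1+c}$ arcs.*

*Proof* By Proposition 4.1 and (5), an extended graph of $G(\kappa,\sigma)$ of size at most $m^{1+c}$ has stretch at least

$$\frac{2/\kappa+2\sigma-66\eta}{2/\kappa+2(\sqrt{1+\sigma^2}-1)+\eta}.\tag{7}$$

For (i), put $\xi=\sqrt{2/\kappa}$ and $\sigma=(\xi+1/\kappa)/(1+\xi)\le1$. Then $\sqrt{1+\sigma^2}-1=1/(\kappa(1+\xi))$. As $h\to\infty$, the value (7) tends to

$$1+\frac1{\xi+1/\kappa}=1+\frac\kappa{1+\sqrt{2\kappa}}.$$

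For (ii), take $\kappa=1/\eta$ and $\sigma=\sqrt\eta$. The denominator of (7) is at most $4\eta$. For large $h$, the stretch is thus at least $1/(2\sqrt\eta)-16$, which exceeds $m^c$ by (3).

In both cases, the data have range $m$ for large $h$. □

**Remark 4.1** For large $\kappa$, the stretch bounds in Theorems 3.1 and 4.1(i) both have order $\sqrt\kappa$. For $\kappa=2$, the ratio used in the experiments of [2], they place the worst-case threshold between $5/3$ and $\sqrt3$.

### 4.5 Uniform acceleration bounds

For $\kappa=1$, the two bounds coincide.

**Theorem 4.2** *Consider instances with $m$ arcs, uniform acceleration bounds and range $m$.*

*(i) For each fixed $\rho>\sqrt2$, every such instance has an extended graph of stretch at most $\rho$ and size $O(m\log m)$.*

*(ii) For each fixed $\rho<\sqrt2$, there are arbitrarily large such instances on which every extended graph of stretch at most $\rho$ has more than $m^{1+c}$ arcs.*

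*Proof* Apply Theorems 3.1 and 4.1(i), noting that $1+1/(1+\sqrt2)=\sqrt2$. □

The graph in part (i) uses nominal speeds. Our last result shows that actual speeds cannot give any constant stretch at a comparable size.

**Theorem 4.3** *For infinitely many $m$, there is an acyclic instance with $m$ arcs, range $m$ and acceleration bounds $\pm1$ on all arcs, on which every speed graph of stretch at most $m^c$ has more than $m^{1+c}$ arcs.*

*Proof* Let $H$ be a speed graph of $G(1,\eta)$ of size at most $m^{1+c}$. Apply Lemma 4.4 with $\theta(u)=w(u)$ and $\lambda=2$. If no path of $H$ joins the resulting terminals, the stretch is infinite. Otherwise, let $\Pi$ be any such path.

The squared speed increases by at most $2/M$ on a ramp arc. On all other arcs together, it increases by at most $2\eta^2+2/M^2\le4\eta^2$. Hence the total excess of $\Pi$ is at most $4\eta^2$. For large $h$, property (ii) gives $w(u)\le68\eta^2$ at every node of $\Pi$.

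By property (i), the squared speed increases by at most $2\eta^2$ within one arc of $\Pi$. The speed is therefore below $9\eta$ throughout the motion. The critical path has length at least $2\sum_{i=1}^Mi/M^2\ge1$, so $\Pi$ costs at least $1/(9\eta)$.

By (5), the optimal time is at most 3. Thus the stretch is at least $1/(27\eta)$, which exceeds $m^c$ for large $h$. □

**Remark 4.2** Multiplying all lengths by $\tau^2$ and all speed limits by $\tau$ multiplies all traveling times by $\tau$. With $\tau=2\Lambda M/\eta$, the instances $G(1,1)$ and $G(1,\eta)$ get integer data of absolute value at most $m$. Hence Theorems 4.2(ii) and 4.3 also hold under the integrality assumption of [2, Proposition 4.2].

## 5 Conclusions

We studied extended graphs that serve all origin–destination pairs of a BASP instance. With uniform acceleration bounds and polynomially bounded data, $\sqrt2$ is the infimum of the stretches that can be guaranteed at near-linear size. Graphs built from actual speeds guarantee no constant stretch at this size. Some polynomial overhead in the construction of [2] is therefore unavoidable in the worst case, however the speeds and the precomputed motions are chosen.

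The lower bounds are asymptotic, and their instances are far from warehouse layouts. We leave open the best exponent $c$, the case of stretch exactly $\sqrt2$, the exact threshold for $\kappa>1$, and the case of planar networks. Our proofs also do not cover graphs that only approximate the values $T^*(o,d)$ without satisfying Definition 2.1.

## Appendix

### A Proof of Lemma 4.1

Set $p=2^{60}$, $q=2^{48}$ and $B=p^{64}$. We recursively define a random set $S_j\subseteq[B^j]$ with $p^j$ elements, starting from $S_0=\{1\}$.

For $j\ge1$, divide $[B^j]$ into $B$ consecutive blocks of equal length. Regard them, in order, as the leaves of a complete $p$-ary tree of depth 64. Then proceed as follows.

1. Choose a depth uniformly in $\{0,\dots,63\}$, and a uniform node $\zeta$ at this depth.
2. Below each of the $p$ children of $\zeta$, independently choose a uniform leaf.
3. Put an independent translated copy of $S_{j-1}$ in each chosen block.

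A uniformly selected one of the $p$ chosen blocks is uniform among all $B$ blocks. In particular, each position belongs to $S_j$ with probability $(p/B)^j$.

Let $X$ be a finite subset of $[B^j]\times\mathbb Z_{\ge0}$. For an integer interval $J$, let $Z(J)$ be the maximum length of a chain of $X$ on $S_j$ whose second coordinates lie in $J$. Let $\mathcal J_k$ be the partition of $\mathbb Z_{\ge0}$ into consecutive intervals of length $q^k$.

**Lemma A.1** *For all $j,k\ge0$ and all such $X$,*

$$\Big(\mathbb E\sum_{J\in\mathcal J_k}Z(J)^2\Big)^{1/2}\le\Big(\frac p{16}\Big)^j8^k\sqrt{\frac{|X|}{B^j}}.\tag{8}$$

*Proof* We use induction on $j+k$. If $j=0$ or $k=0$, then $Z(J)\le1$ for every $J$. The sum is then at most the number of points of $X$ with first coordinate in $S_j$. This number has expectation $p^j|X|/B^j$, and (8) follows from $\sqrt p\le p/16$.

Now let $j,k\ge1$, and denote the right-hand side of (8) by $\Gamma$. For a random function $f$ on $\mathcal J_{k-1}$, write

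$$\|f\|^2=\mathbb E\sum_{I\in\mathcal J_{k-1}}f(I)^2.$$

For $i\in[p]$, let $Z_i(I)$ be the maximum length of a chain within the $i$-th chosen block with second coordinates in $I$. Apply the induction hypothesis to $(j,k-1)$. Apply it also to $(j-1,k-1)$ in each block, and average the squared bounds over the blocks. This gives

$$\|Z\|\le\frac\Gamma8,\qquad\frac1p\sum_{i=1}^p\|Z_i\|^2\le\Big(\frac{2\Gamma}p\Big)^2.\tag{9}$$

We split each $Z_i$ into a common mean, a deviation of its own mean, and a fluctuation.

*The common mean.* Put $\mu_i(I)=\mathbb E[Z_i(I)\mid\zeta]$ and $\mu=\frac1p\sum_i\mu_i$. By Jensen's inequality and (9),

$$\|\mu\|\le2\Gamma/p.\tag{10}$$

*The deviations of the means.* Give each leaf the vector, indexed by $I$, of expected maximum chain lengths when a copy of $S_{j-1}$ is placed in its block. Give each internal node the average of the vectors of its children. Then $\mu$ is the vector of $\zeta$, and $\mu_i$ is the vector of its $i$-th child.

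Along a uniform root-to-leaf path, these vectors form a martingale. Its 64 increments are orthogonal, so their expected squared Euclidean norms sum to at most that of the final vector. The latter is at most $(2\Gamma/p)^2$, by Jensen's inequality and (9). Since the depth of $\zeta$ is uniform,

$$\frac1p\sum_{i=1}^p\|\mu_i-\mu\|^2\le\frac1{64}\Big(\frac{2\Gamma}p\Big)^2.\tag{11}$$

*The fluctuations.* Let

$$\Delta(I)=\max_{1\le i_1\le i_2\le p}\Big|\sum_{i=i_1}^{i_2}\big(Z_i(I)-\mu_i(I)\big)\Big|.$$

Given $\zeta$, the summands are independent and centered. Also, $\Delta(I)$ is at most twice the largest absolute value of an initial partial sum. By Doob's $L^2$ inequality, the second moment of this largest value is at most four times the sum of the variances. Hence

$$\|\Delta\|^2\le16\sum_{i=1}^p\|Z_i\|^2\le64\,\Gamma^2/p.\tag{12}$$

*Combining the estimates.* Take a longest chain in some $J\in\mathcal J_k$. The interval $J$ consists of $q$ intervals $I\in\mathcal J_{k-1}$. Let $R_I\subseteq[p]$ be the smallest interval containing the indices of the blocks that the chain uses within $I$; it may be empty. Since the chain is increasing, the pairs $(i,I)$ with $i\in R_I$ are totally ordered coordinatewise in a $p\times q$ grid. Thus

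$$\sum_{I\subseteq J}|R_I|\le p+q.$$

The number of points of the chain within $I$ is at most $Z(I)$. It is also at most

$$\sum_{i\in R_I}Z_i(I)\le|R_I|\mu(I)+\sum_{i\in R_I}|\mu_i(I)-\mu(I)|+\Delta(I).$$

For nonnegative numbers, $\min\{x,y+z\}\le\sqrt{xy}+z$. The number of points within $I$ is therefore at most

$$\sqrt{|R_I|\,\mu(I)Z(I)}+\sum_{i\in R_I}|\mu_i(I)-\mu(I)|+\Delta(I).$$

Sum over $I\subseteq J$ and apply the Cauchy–Schwarz inequality to each term:

$$\begin{aligned}
Z(J)\le{}&\sqrt{p+q}\,\Big(\sum_{I\subseteq J}\mu(I)Z(I)\Big)^{1/2}
+\sqrt{p+q}\,\Big(\sum_{I\subseteq J}\sum_{i=1}^p(\mu_i(I)-\mu(I))^2\Big)^{1/2}\\
&+\sqrt q\,\Big(\sum_{I\subseteq J}\Delta(I)^2\Big)^{1/2}.
\end{aligned}$$

By (9) and (10), $\mathbb E\sum_I\mu(I)Z(I)\le\|\mu\|\,\|Z\|\le\Gamma^2/(4p)$. Minkowski's inequality, together with (11) and (12), now bounds the left-hand side of (8) by

$$\sqrt{p+q}\,\frac\Gamma{2\sqrt p}+\sqrt{p+q}\,\frac\Gamma{4\sqrt p}+\sqrt q\,\frac{8\Gamma}{\sqrt p}
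=\Big(\frac34\sqrt{1+2^{-12}}+\frac18\Big)\Gamma\le\Gamma.$$

This completes the induction. □

To prove Lemma 4.1, take $j=16h$, $k=20h$ and $S=S_j$. Then $p^j=q^k=M$ and $B^j=L$. The set $\{0,\dots,M-1\}$ is a single interval of $\mathcal J_k$, and

$$(p/16)^j8^k=2^{-4h}M=\eta^4M.$$

Squaring (8) gives the required bound. □
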